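\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}

\title{The Limits of Plug-in Inference in Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference with averaged stochastic gradient descent (SGD) commonly relies on an estimate of a sandwich covariance matrix. Chen, Lee, Tong and Zhang estimate it from the stochastic gradients and Hessians along the trajectory, and prove the rate $n^{-\alpha/2}$ for step sizes proportional to $i^{-\alpha}$. We determine the best that any method can do with these observations when $\alpha\in(1/2,1)$.
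First, under their assumptions with bounded constants, the minimax rate in dimension $d\ge2$ is $n^{-\alpha/2-(1-\alpha)/(d+2)}$, up to factors free of $d$. Their estimator can thus be improved by a power of $n$ in every fixed dimension, and it is rate optimal exactly when $d\gtrsim\log n$. More generally, the rate for a given Hessian and noise covariance is set by a Gaussian small ball probability, and a single online estimator adapts to it. The proof rests on a dimension-free small ball inequality for SGD iterates that needs four moments and no density.
Second, for smooth losses with gradient noise of constant order in every direction, their confidence interval remains asymptotically exact when $d=o(n^{\alpha-1/2})$. When $d\gg n^{\alpha-1/2}$, no valid interval computed from these observations has root-$n$ length.
\end{abstract}

\section{Introduction}

Many statistical parameters are defined as the minimizer $x^*\in\R^d$ of a population loss $F(x)=\E f(x,\zeta)$. When independent samples $\zeta_1,\zeta_2,\dots$ arrive one at a time, a standard way to estimate $x^*$ is stochastic gradient descent,
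\begin{equation}\label{eq:sgd}
x_i=x_{i-1}-\eta_i g_i,\qquad g_i=\nabla f(x_{i-1},\zeta_i),\qquad \eta_i=\eta i^{-\alpha}.
\end{equation}
For $\alpha\in(1/2,1)$, the average $\bar x_n$ of the iterates satisfies $\sqrt n(\bar x_n-x^*)\Rightarrow\cN(0,V)$ under regularity conditions \cite{Ruppert,PJ}. Here
\[
V=A^{-1}SA^{-1},\qquad A=\nabla^2F(x^*),\qquad S=\E\,\nabla f(x^*,\zeta)\nabla f(x^*,\zeta)^\top .
\]

Chen, Lee, Tong and Zhang \cite{CLTZ} turned this limit into confidence intervals by giving two online estimators of $V$. Their batch-means estimator uses only the iterates. Their \emph{plug-in estimator} also uses the Hessians $H_i=\nabla^2f(x_{i-1},\zeta_i)$, and replaces $A$ and $S$ by
\[
A_n=\frac1n\sum_{i=1}^nH_i,\qquad S_n=\frac1n\sum_{i=1}^ng_ig_i^\top .
\]
Under a Lipschitz condition on the Hessian, its expected error is $O(n^{-\alpha/2})$ \cite[Theorem 4.2]{CLTZ}. This is slower than $n^{-1/2}$ because the derivatives are taken at the iterates, which typically lie at distance $n^{-\alpha/2}$ from $x^*$. We ask how much of this loss belongs to the estimator and how much to the observations.

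Our main result is that the best worst-case error of any function of $(x_{i-1},g_i,H_i)_{i\le n}$ has order
\begin{equation}\label{eq:rate}
\varepsilon_{n,d}=n^{-\frac\alpha2-\frac{1-\alpha}{d+2}} .
\end{equation}
The upper and lower bounds match up to constants that do not depend on $d$. For $d\ge2$ they hold under the assumptions of \cite{CLTZ}, and for $d=1$ we add a kurtosis condition. The result has three consequences.
\begin{enumerate}
\item The plug-in estimator is rate optimal if and only if $d\gtrsim\log n$. In fixed dimension one gains a power of $n$ by keeping only the Hessians from the trajectory's closest approaches to $x^*$.
\item If $M\le n$ further gradients and Hessians may be evaluated at freely chosen points, the rate becomes $\min\{\varepsilon_{n,d},M^{-1/2}\}$. In high dimension, all $n$ observations along the trajectory are worth about $n^\alpha$ well-placed ones.
\item For $\alpha$ near $1/2$, Hessians help very little in the worst case. The optimal exponent from the iterates alone is $(1-\alpha)/2$ \cite{NH}. At $\alpha=0.501$ and $d=200$, a setting used in the experiments of \cite{CLTZ}, the Hessians raise it from $0.2495$ to $0.2530$.
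\end{enumerate}
We derive \eqref{eq:rate} from a finer statement that gives the rate for each pair $(A,S)$. It covers singular noise and decaying spectra, and our estimator attains it without a bandwidth parameter.

The second part of the paper concerns the intervals themselves. In high dimension the trajectory avoids a whole ball around $x^*$, and this limits how well $x^*$ can be located. For smooth losses with $S$ comparable to the identity, we show that $d\asymp n^{\alpha-1/2}$ is the threshold for root-$n$ inference from the trajectory. The interval of \cite{CLTZ} is valid everywhere below it.

\subsection{Some related works}

Most work after \cite{CLTZ} concerns estimators that use only the iterates. Zhu, Chen and Wu \cite{ZCW} made batch means fully online. Wei, Zhu, Lyu and Wu \cite{WZLW} reached the rate $n^{-(1-\alpha)/2}$ up to a logarithm, and Ni and Huo \cite{NH} showed that this rate is minimax; see also \cite{BNS}. These lower bounds are the closest to ours. They compare quadratic objectives with additive noise, which a single Hessian tells apart. We know of no earlier lower bound for estimators that see the Hessians, and no improvement on $n^{-\alpha/2}$ under the assumptions of \cite{CLTZ} from the same observations.

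Several ingredients are classical. Up to rescaling, \eqref{eq:rate} is Stone's rate \cite{Stone} for estimating a Lipschitz function at a point. Small ball probabilities govern rates in functional regression \cite{Mas}, and nearest neighbor rules adapt to local mass \cite{Kpotufe}. For dependent data, \cite{DG} gives rates in terms of a random occupation time, and \cite{GP} stops a local average once it has collected a prescribed mass. In optimization, \cite{LP} weights past Hessians by proximity and \cite{BG} evaluates them at averaged iterates.

The main difficulty here is to prove that SGD visits very small balls often enough. The noise may be discrete, degenerate and heavy tailed, and the relevant probabilities can be as small as $n^{\alpha-1}$. Berry--Esseen bounds, such as those of \cite{SZ} for the averaged iterate, control additive errors. We use Lindeberg's replacement method with relative errors, which we sum by a log-determinant argument familiar from stochastic regression \cite{LW}.

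\subsection{Notations and organization of the paper}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Let $\Delta_i=x_i-x^*$ and $\cF_i=\sigma(\zeta_1,\dots,\zeta_i)$. Conditioning on $\cF_i$ is denoted by $\E_i$ and $\P_i$. Unless stated otherwise, $\alpha\in(1/2,1)$ and $n\ge n_0$. The constants $c,C,n_0$, and those implicit in $\lesssim$, $\asymp$ and $o(\cdot)$, depend only on $\eta$, $\alpha$ and the constant $K$ of Section~\ref{sec:assume}. \emph{They never depend on $d$.} We take $n$ divisible by $8$ to avoid rounding.

Section~\ref{sec:back} describes the observations and the quantity that sets the rate. Section~\ref{sec:assume} gives the assumptions and the small ball inequality. Section~\ref{sec:cov} contains the estimator and the lower bounds, and Section~\ref{sec:ci} treats confidence intervals. Section~\ref{sec:end} concludes. The proofs are in the Appendix.

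\section{Background}\label{sec:back}

A \emph{problem} consists of a loss $f$ and a law for $\zeta$. The starting point $x_0$ and the step sizes are known. The \emph{record} of a run is $(x_{i-1},g_i,H_i)_{i\le n}$, and an \emph{estimator} is any possibly randomized function of the record, with no limit on time or memory. An estimator \emph{with $M$ extra queries} may also choose $M$ points adaptively after the run. At each point it observes the gradient and Hessian of the loss for a fresh sample.

The rescaled iterate $\eta_n^{-1/2}\Delta_n$ converges in law to $G\sim\cN(0,\Gamma)$ \cite{Fabian}, where
\[
\Gamma=\int_0^\infty e^{-sA}Se^{-sA}\,ds .
\]
Let $p_n(r)=\P(\sqrt{\eta_n}\|G\|\le r)$. One expects about $np_n(r)$ iterates within distance $r$ of $x^*$. Averaging their Hessians should give a bias of order $r$ and a standard deviation of order $(np_n(r))^{-1/2}$. We therefore define the \emph{critical radius} $r_n=r_n(A,S)$ as the unique positive solution of
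\begin{equation}\label{eq:critical}
n\,r^2\,p_n(r)=1 .
\end{equation}

\begin{lemma}\label{lem:radius}
If $A\succeq K^{-1}I$ and $\tr S\le K$, then $n^{-1/2}\le r_n\le C\varepsilon_{n,d}\le C\sqrt{\eta_n}$. If $A=I$ and $S=\diag(1,1/d,\dots,1/d)$, then $r_n\ge c\,\varepsilon_{n,d}$.
\end{lemma}

In the next two examples the constants also depend on the stated features of $\Gamma$.

\begin{example}[Degenerate noise]\label{ex:rank}
If $\Gamma$ is fixed and has rank $k$, then $r_n\asymp\varepsilon_{n,k}$. The number $k$ is the dimension of the smallest $A$-invariant subspace containing the range of $S$. It can equal $d$ even when $S$ has rank one.
\end{example}

\begin{example}[Decaying spectrum]\label{ex:decay}
If the $j$-th eigenvalue of $\Gamma$ has order $j^{-a}$ with $a>1$, and $d\ge\log n$, then $r_n\asymp n^{-\alpha/2}(\log n)^{-(a-1)/2}$.
\end{example}

\section{Assumptions and Error Bounds}\label{sec:assume}

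The following are Assumptions 3.1, 3.2 and 4.1 of \cite{CLTZ}, with all their constants controlled by one number $K\ge1$. In particular, the quantity called $C_d$ there is bounded. We let it grow in Theorems~\ref{thm:smooth} and~\ref{thm:ci}.

\begin{assumption}\label{as:main}
The loss is twice continuously differentiable in $x$, and $\|x_0-x^*\|\le K$. For every $x$, with $\Delta=x-x^*$, the following hold.
\begin{enumerate}
\item $F$ is $K^{-1}$-strongly convex and $\nabla F$ is $K$-Lipschitz.
\item The noise $\xi=\nabla F(x)-\nabla f(x,\zeta)$ has mean zero and $\E\|\xi\|^4\le K(1+\|\Delta\|^4)$. The norm and the absolute trace of $\E\xi\xi^\top-S$ are at most $K(\|\Delta\|+\|\Delta\|^2)$.
\item $\E\nabla^2f(x^*,\zeta)=A$, $\ \|\E(\nabla^2f(x^*,\zeta)-A)^2\|\le K$, and $\E\|\nabla^2f(x,\zeta)-\nabla^2f(x^*,\zeta)\|\le K\|\Delta\|$.
\end{enumerate}
\end{assumption}

Let $\cP_d$ be the class of these problems. Note that $\tr S\le K$ on $\cP_d$. Let $\cP_d^\circ$ be the subclass that also satisfies the kurtosis condition
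\begin{equation}\label{eq:kurt}
\E\langle v,\nabla f(x^*,\zeta)\rangle^4\le K(v^\top Sv)^2\qquad\text{for all }v\in\R^d .
\end{equation}
To treat both classes together, put
\[
\rho_n=r_n\ \text{ on }\cP_d^\circ,\qquad\qquad \rho_n=\max\{r_n,\ \eta_n^{3/4}\log^3n\}\ \text{ on }\cP_d\setminus\cP_d^\circ .
\]

We first record standard moment bounds; compare \cite[Lemma 3.2]{CLTZ}.

\begin{lemma}\label{lem:moments}
On $\cP_d$ we have $\E\|\Delta_i\|^4\le C\eta_i^2$ for all $i\ge1$, and
\[
\E_m\|\Delta_i\|^4\le e^{-(i-m)\eta_i/K}\|\Delta_m\|^4+C\eta_m^2\qquad(C\le m\le i).
\]
The average $\tilde x=\frac4n\sum_{n/4<i\le n/2}x_{i-1}$ satisfies $\E\|\tilde x-x^*\|^2\le C/n$.
\end{lemma}

These bounds say nothing about radii far below $\sqrt{\eta_n}$. The next result shows that the Gaussian prediction remains a valid lower bound at such radii.

\begin{proposition}[Small ball inequality]\label{prop:ball}
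Consider a problem in $\cP_d$. Let $r\ge4\rho_n$ and $n/2\le m<t\le n$, with $t-m\le\eta_n^{-1}\log^2n$. On the event $\|\Delta_m\|\le re^{(t-m)\eta_n/K}$,
\[
\P_m(\|\Delta_t\|\le4r)\ \ge\ \frac14\,p_n(r/4)-\frac1{n^2}-C\,\frac{\eta_n^2+\|\Delta_m\|^4}{r^2}\log^7n .
\]
\end{proposition}

The main term is at least $4/(nr^2)$. Since $n\eta_n^2$ decays polynomially, it dominates whenever $\|\Delta_m\|\lesssim\sqrt{\eta_n}$.

\section{Minimax Rates for the Asymptotic Covariance}\label{sec:cov}

\subsection{Localized plug-in estimator}

The estimator $\widehat V_n$ is computed in three steps.
\begin{enumerate}
\item During the first half of the run, compute the center $\tilde x$ of Lemma~\ref{lem:moments}.
\item For each \emph{level} $k=0,\dots,\lfloor\log_4n\rfloor$, let $I_k$ consist of the first $4^k$ indices $i\in(n/2,n]$ with $\|x_{i-1}-\tilde x\|\le2^{-k}$, or of all such indices if there are fewer. Call the level \emph{full} if $|I_k|=4^k$.
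\item At the largest full level $k$, form
\[
\widehat A=4^{-k}\sum_{i\in I_k}H_i,\qquad \widehat S=4^{-k}\sum_{i\in I_k}g_ig_i^\top .
\]
Raise the eigenvalues of $\widehat A$ to at least $\delta=1/(2K)$ to get $\widetilde A$, as in \cite{CLTZ}. Cap those of $\widehat S$ at $K$ to get $\widetilde S$. Output $\widehat V_n=\widetilde A^{-1}\widetilde S\widetilde A^{-1}$, or $0$ if no level is full.
\end{enumerate}
The procedure makes one pass and stores $O(\log n)$ matrices. Since $\sum_k|I_k|\le4n/3$, its running time has the same order as that of the plug-in estimator.

\begin{theorem}[Error rate of the localized estimator]\label{thm:upper}
For every $d$ and every problem in $\cP_d$,
\[
\E\|\widehat V_n-V\|\le C\rho_n .
\]
\end{theorem}

\subsection{Lower bounds}

The critical radius cannot be beaten at any pair $(A,S)$.

\begin{theorem}[Local lower bound]\label{thm:local}
Let $K_0\ge1$, and let $K$ be large enough in terms of $K_0$. Suppose $K_0^{-1}I\preceq A\preceq K_0I$ and $\tr S\le K_0$. For $M\ge0$, put $h=\frac14\min\{r_n(A,S),M^{-1/2}\}$. There are two problems in $\cP_d^\circ$ with a common minimizer, common noise covariance $S$, and Hessians $A$ and $(1+h)A$, with the following property. Every estimator $\widehat V$ with $M$ extra queries satisfies, on one of the two problems,
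\[
\P\Big(\|\widehat V-V\|\ge\frac h2\|A^{-1}SA^{-1}\|\Big)\ge\frac38 .
\]
This remains true if the value and all derivatives of the sampled loss are revealed at every step.
\end{theorem}

The two problems have critical radii within a factor $\sqrt{1+h}$ of each other. Hence Theorems~\ref{thm:upper} and~\ref{thm:local} match on $\cP_d^\circ$ whenever $\|S\|\asymp1$. Taking the worst pair $(A,S)$ gives the main result.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $K$ exceed an absolute constant. For all $d\ge2$ and $0\le M\le n$,
\[
\inf_{\widehat V}\ \sup_{\cP_d}\ \E\|\widehat V-V\|\ \asymp\ \min\Big\{n^{-\frac\alpha2-\frac{1-\alpha}{d+2}},\ M^{-1/2}\Big\},
\]
where the infimum is over estimators with $M$ extra queries. The same holds over $\cP_d^\circ$ for all $d\ge1$. On either class and in every dimension, the worst-case risk of the thresholded plug-in estimator of \cite{CLTZ} has exact order $n^{-\alpha/2}$.
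\end{theorem}

The construction for Theorem~\ref{thm:local} uses rare samples with large Hessians. The next theorem shows that the rate \eqref{eq:rate} does not come from heavy tails or nonconvexity. It also tracks the noise level and the Lipschitz constant, and it applies to the minimizer.

\begin{theorem}[Lower bound for regular losses]\label{thm:smooth}
Let $\alpha\in(0,1)$, $\eta n^\alpha\ge1$, $L\ge1$ and $1\le v\le d$. For a small absolute constant $c>0$, put
\[
\epsilon=c\min\Big\{1,\ L\sqrt{v\eta_n}\,\big(nL^2v\eta_n\big)^{-\frac1{d+2}}\Big\}.
\]
There are two problems such that:
\begin{enumerate}
\item every sampled loss has an $L$-Lipschitz Hessian with eigenvalues in $[\frac12,\frac32]$;
\item $\frac vdI\preceq S\preceq2I$, $\ \tr S\le3v$, $\ \|x_0-x^*\|\le2$, and \eqref{eq:kurt} holds with an absolute constant;
\item the laws of the two records are within $1/4$ in total variation;
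\item the values of $V_{11}$ differ by at least $\epsilon$, and the first coordinates of the minimizers differ by at least $\epsilon^2/(2L)$.
\end{enumerate}
\end{theorem}

With $v=L=1$ we get $\epsilon\asymp\varepsilon_{n,d}$. Now take $v=d\ge\log n$ and $L=d^{3/2}$, the scaling that \cite{CLTZ} allow when $C_d\asymp d$. The lower bound becomes $c\min\{1,C_d^2\sqrt{\eta_n}\}$. This is the leading term $C_d^2n^{-\alpha/2}$ of their upper bound with $n^{-\alpha}$ replaced by $\eta_n$. (They require $\eta\lesssim1/C_d$ and do not track $\eta$ in that bound.)

\subsection{Intuition behind the proof}

For the lower bounds we change the loss only inside a ball of radius $h$ around $x^*$. The Lipschitz condition lets $A$ move by order $h$. Detecting the change takes about $h^{-2}$ observations inside the ball, and the trajectory supplies about $np_n(h)$.

For the upper bound we need the converse, that the trajectory always supplies this many. We replace the SGD increments by Gaussian ones, one at a time, inside a smoothed indicator of the ball. The indicator is chosen so that its derivatives are bounded by multiples of its own value. Each replacement then changes the expectation by a small \emph{factor}. The Gaussian increments already in place add smoothing in the directions in which the noise acts. Because of this, the errors can be summed against a log-determinant, which is $O(\log n)$ at the critical radius in every dimension.

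\section{Confidence Intervals in Growing Dimension}\label{sec:ci}

We now let the noise have constant order in every direction, so that $\tr S\asymp d$. Let $\mathcal Q_d$ be the class of problems such that:
\begin{itemize}
\item $F$ is $K^{-1}$-strongly convex, and $\|x_0-x^*\|^2\le Kd$;
\item every $\nabla^2f(\cdot,\zeta)$ is $K$-Lipschitz and has norm at most $K$;
\item $K^{-1}I\preceq S\preceq KI$, and \eqref{eq:kurt} holds.
\end{itemize}
The plug-in interval of \cite{CLTZ} is $\bar x_{n,j}\pm z_{q/2}\hat\sigma_j/\sqrt n$. Here $z_{q/2}$ is the upper $q/2$ normal quantile, and $\hat\sigma_j^2$ is the $j$-th diagonal entry of their plug-in estimator.

\begin{theorem}[Dimension threshold]\label{thm:ci}
Let $K$ exceed an absolute constant, let $q\in(0,1/4]$, and let $d=d_n$.
\begin{enumerate}
\item If $d/n^{\alpha-1/2}\to0$, the plug-in interval has length $O_p(n^{-1/2})$ and its coverage tends to $1-q$, uniformly over $\mathcal Q_d$ and $j$.
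\item If $d/n^{\alpha-1/2}\to\infty$, the following holds for large $n$. Any interval computed from the record that covers $x_1^*$ with probability at least $1-q$ throughout $\mathcal Q_d$ has, on some problem in $\mathcal Q_d$ and with probability at least $1/4$, length at least
\[
c\min\{1,dn^{-\alpha}\}\gg n^{-1/2}.
\]
\end{enumerate}
\end{theorem}

Part 1 follows from the decomposition of \cite{PJ}, in which the nonlinear remainder has order $dn^{-\alpha}$. Part 2 shows that no bias correction based on the record can remove this term.

Theorem~\ref{thm:smooth} also bears on the restriction $\alpha>1/2$ in \cite[Corollary 4.4]{CLTZ}. In fixed dimension it gives intervals of length at least $c\,\varepsilon_{n,d}^2$, which exceeds $n^{-1/2}$ by a power of $n$ when $\alpha<\frac12-\frac1d$. So no exponent below $1/2$ permits root-$n$ intervals in all dimensions.

\section{Conclusions and Future Works}\label{sec:end}

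We have found the minimax rate for estimating the covariance of averaged SGD from the gradients and Hessians along its path, both globally and for each pair $(A,S)$. The plug-in estimator is suboptimal in fixed dimension and optimal once $d\gtrsim\log n$. On the class $\mathcal Q_d$, its confidence interval reaches the dimension threshold that applies to every method using the same observations.

The lower bounds concern classes of losses and do not apply to each particular model. In linear regression, for example, the Hessian does not depend on $x$. We have not determined the rates for smoother Hessians, whether \eqref{eq:kurt} can be dropped from Theorem~\ref{thm:minimax} when $d=1$, or whether root-$n$ intervals exist for $\frac12-\frac1d\le\alpha\le\frac12$.

\appendix

\section{Gaussian Estimates}

Throughout the Appendix, $\chi:\R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. The first three derivatives of $y\mapsto\chi(\|y\|^2)$ have operator norms bounded by an absolute constant.

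We use Anderson's inequality \cite{Anderson}: for a centered Gaussian $X$ and a fixed $y$, we have $\P(\|X+y\|\le r)\le\P(\|X\|\le r)$. It implies that the probability of a centered ball can only decrease when the covariance increases. Also, the unit ball of $\R^d$ has volume at most $(2\pi e/d)^{d/2}$. So any Gaussian $X$ in $\R^d$ with covariance at least $\lambda I$ satisfies
\begin{equation}\label{eq:density}
\P(\|X\|\le r)\le\big(er^2/(d\lambda)\big)^{d/2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:radius} and the examples}

Since $p_n\le1$, we have $r_n\ge n^{-1/2}$. Since $\tr\Gamma\le K^2$, Markov's inequality gives $p_n(2K\sqrt{\eta_n})\ge3/4$, and hence $r_n\le2K\sqrt{\eta_n}$. Write $\|G\|^2=\sum_j\lambda_jZ_j^2$ with independent standard normal $Z_j$. For $u\le1$,
\[
p_n(uK\sqrt{\eta_n})\ge\P\big(\max_j|Z_j|\le u\big)\ge(u/3)^d .
\]
Take $u=3(K^2n\eta_n)^{-1/(d+2)}$. If $u\le1$, this gives $r_n\le uK\sqrt{\eta_n}$. If $u>1$, we already know that $r_n\le2uK\sqrt{\eta_n}$. In both cases $r_n\le C\varepsilon_{n,d}$.

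For the particular pair in the lemma, $\Gamma\succeq I/(2d)$. Then \eqref{eq:density} gives $p_n(r)\le(3r/\sqrt{\eta_n})^d$, and \eqref{eq:critical} gives $r_n\ge c\,\varepsilon_{n,d}$.

In Example~\ref{ex:rank}, $p_n(r)\asymp(r/\sqrt{\eta_n})^k$ for $r\le\sqrt{\eta_n}$. In Example~\ref{ex:decay}, let $1\le k\le d$. Requiring $|Z_j|\le(j/k)^{a/2}$ for $j\le k$, and applying Markov's inequality to the other terms, gives $\P(\|G\|^2\le Ck^{1-a})\ge e^{-Ck}$. Applying \eqref{eq:density} to the first $k$ coordinates gives $\P(\|G\|^2\le ck^{1-a})\le e^{-k}$. Use $k=\lceil c\log n\rceil$ in the first bound and $k=\lceil\log n\rceil$ in the second. \qed

\subsection{The linear recursion}

Define
\[
Y_i^t=\prod_{j=i+1}^t(I-\eta_jA),\qquad \Gamma_i^t=\sum_{j=i+1}^t\eta_j^2\,Y_j^tSY_j^t,\qquad G_i^t\sim\cN(0,\Gamma_i^t).
\]

\begin{lemma}\label{lem:compare}
Suppose $K^{-1}I\preceq A\preceq KI$, $\ \tr S\le K$ and $r\ge n^{-1/2}$.
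\begin{enumerate}
\item If $n/2\le m<t\le n$, then $\P(\|G_m^t\|\le r)\ge\frac12p_n(r/4)$.
\item If $\sqrt n\le t\le n$ and $m=\lfloor t/2\rfloor$, then $\P(\|G_m^t\|\le r/3)\le2p_n(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $\eta_t\le\eta_j\le2\eta_t$ for $m<j\le t$. Put $s_j=\sum_{l=j+1}^t\eta_l$, and let $Y(s)=Y_j^t$ for $s\in[s_j,s_{j-1})$. For each eigenvalue $\lambda$ of $A$, the corresponding eigenvalue of $Y_j^t$ is $\exp\{-\lambda s_j(1+O(\eta_t))\}$. Hence $\|Y(s)-e^{-sA}\|\le C\eta_te^{-s/(2K)}$ on $[0,s_m)$. Let
\[
\bar\Gamma=\int_0^{s_m}Y(s)SY(s)\,ds=\sum_{j=m+1}^t\eta_jY_j^tSY_j^t .
\]
For symmetric $B$ and $B'$ we have $(B+B')S(B+B')\preceq2BSB+2B'SB'$. It follows that $\bar\Gamma\preceq2\Gamma+E$ and $\Gamma\preceq2\bar\Gamma+E'$ for some $E,E'\succeq0$ with $\tr E\le C\eta_t^2$ and $\tr E'\le C(\eta_t^2+e^{-2s_m/K})$.

In case 1, $\Gamma_m^t\preceq2\eta_n\bar\Gamma\preceq4\eta_n\Gamma+2\eta_nE$. In case 2, $\eta_n\Gamma\preceq2\Gamma_m^t+\eta_nE'$. In each case the last matrix has trace $O(n^{-2\alpha})=o(r^2)$. An independent centered Gaussian with that covariance therefore has norm at most $r/2$ with probability at least $1/2$. Both claims follow from Anderson's inequality and the triangle inequality.
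\end{proof}

\section{Supplement to Section~\ref{sec:assume}}

Write $g_i^*=\nabla f(x^*,\zeta_i)$ and $H_i^*=\nabla^2f(x^*,\zeta_i)$. Integrating the Hessian along the segment from $x^*$ to $x_{i-1}$ gives
\begin{equation}\label{eq:decomp}
\Delta_i=(I-\eta_iA)\Delta_{i-1}-\eta_i\{g_i^*+(H_i^*-A)\Delta_{i-1}+R_i\},\qquad \E_{i-1}\|R_i\|\le K\|\Delta_{i-1}\|^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:moments}}

Apply $\|a-b\|^4\le\|a\|^4-4\|a\|^2\langle a,b\rangle+8\|a\|^2\|b\|^2+3\|b\|^4$ with $a=\Delta_{i-1}$ and $b=\eta_ig_i$. Strong convexity, the bound $\E_{i-1}\|g_i\|^4\le C(1+\|\Delta_{i-1}\|^4)$ and Young's inequality give
\[
\E_{i-1}\|\Delta_i\|^4\le(1-3\eta_i/K+C\eta_i^2)\|\Delta_{i-1}\|^4+C\eta_i^3 .
\]
For $i\ge C$ the factor is at most $1-\eta_i/K$, and iteration proves the conditional bound. It follows that $\sup_i\E\|\Delta_i\|^4\le C$. Taking $m=\lfloor i/2\rfloor$ then proves the unconditional bound.

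By \eqref{eq:decomp},
\[
A\Delta_{i-1}=\frac{\Delta_{i-1}-\Delta_i}{\eta_i}-(g_i-\E_{i-1}g_i)-\E_{i-1}R_i .
\]
Sum over $n/4<i\le n/2$. The first sum has $L^2$ norm $O(\eta_n^{-1/2})$, by summation by parts. The second is a martingale with $L^2$ norm $O(\sqrt n)$. The third has $L^2$ norm $O(n\eta_n)$. All three are $O(\sqrt n)$, which proves the bound for $\tilde x$. \qed

\subsection{Proof of Proposition~\ref{prop:ball}}

Put $\Lambda=\log n$ and $\ell=t-m$, and drop the superscript $t$. Since $r\ge n^{-1/2}$, the ratio $\eta_n/r$ is polynomially small. Let $y_i=Y_i\Delta_i$, so that $y_t=\Delta_t$ and $\|y_m\|\le r$. By \eqref{eq:decomp}, $y_i=y_{i-1}+w_i+w_i'+w_i''$, where
\[
w_i=-\eta_iY_ig_i^*,\qquad w_i'=-\eta_iY_i(H_i^*-A)\Delta_{i-1},\qquad w_i''=-\eta_iY_iR_i .
\]
The vector $w_i$ is independent of $\cF_{i-1}$, with mean zero and covariance $\Gamma_{i-1}-\Gamma_i$. Also $\E_{i-1}w_i'=0$.

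\paragraph{Step 1: test functions.}
For $Z\sim\cN(0,I)$, define
\[
\phi(y)=\exp\Big\{-2\Lambda\Big(1-\chi\Big(\frac{\|y\|^2}{16r^2}\Big)\Big)\Big\},\qquad \phi_i(y)=\E\,\phi(y+\Gamma_i^{1/2}Z).
\]
These functions take values in $[n^{-2},1]$. We have $\phi(y)=1$ for $\|y\|\le2r$ and $\phi(y)=n^{-2}$ for $\|y\|\ge4r$. The directional derivatives satisfy $|\partial_v^j\phi|\le C(\Lambda\|v\|/r)^j\phi$ for $j\le3$.

Put $Q_i=r^2I+\Gamma_i$. We claim that for an absolute constant $C_1$, the Hilbert norm $|v|_i=C_1\Lambda(v^\top Q_i^{-1}v)^{1/2}$ satisfies
\begin{equation}\label{eq:deriv}
|\partial_v^j\phi_i(y)|\le|v|_i^j\,\phi_i(y)\qquad(j=1,2,3).
\end{equation}
Write $v=v_1+\Gamma_i^{1/2}v_2$ with $v_1=r^2Q_i^{-1}v$ and $v_2=\Gamma_i^{1/2}Q_i^{-1}v$. Then $\|v_1\|^2/r^2+\|v_2\|^2=v^\top Q_i^{-1}v$. Shifting $Z$ gives
\[
\phi_i(y+sv)=\E\big[\phi(y+sv_1+\Gamma_i^{1/2}Z)\,e^{s\langle v_2,Z\rangle-s^2\|v_2\|^2/2}\big].
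\]
Differentiate $j$ times at $s=0$. For some $a+b=j$, each resulting term is bounded by
\[
C(\Lambda\|v_1\|/r)^a\|v_2\|^b\ \E\big[\phi(y+\Gamma_i^{1/2}Z)(1+|Z_1|)^b\big],
\]
where $Z_1$ is the coordinate of $Z$ along $v_2$. Splitting at $|Z_1|=3\sqrt\Lambda$ bounds the expectation by $C\Lambda^{b/2}\phi_i(y)+Cn^{-2}\le C\Lambda^{b/2}\phi_i(y)$. This proves \eqref{eq:deriv}.

\paragraph{Step 2: size of the increments.}
Let $\tau_i=\E|w_i|_i^2=C_1^2\Lambda^2\tr\{Q_i^{-1}(Q_{i-1}-Q_i)\}$. The trace is at most $C\eta_n^2/r^2\le1$. For $B\succeq0$ we have $\det(I+B)\ge1+\tr B$, so the trace is also at most $2\log(\det Q_{i-1}/\det Q_i)$. These logarithms telescope, and
\[
\log\det(I+\Gamma_m/r^2)=-2\log\E e^{-\|G_m\|^2/(2r^2)}\le1-2\log\P(\|G_m\|\le r)\le1+2\Lambda .
\]
The last step uses Lemma~\ref{lem:compare} and $p_n(r/4)\ge p_n(r_n)=1/(nr_n^2)\ge2/n$. Therefore
\begin{equation}\label{eq:tau}
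\max_i\tau_i\le C\Lambda^2\eta_n^2/r^2=o(1),\qquad \sum_i\tau_i\le C\Lambda^3 .
\end{equation}

Next, $\E|w_i|_i^3\le\tau_i^{1/2}(\E|w_i|_i^4)^{1/2}$. Under \eqref{eq:kurt}, Minkowski's inequality gives $\E|w_i|_i^4\le K\tau_i^2$, so that $\sum_i\E|w_i|_i^3\le C\Lambda^4\eta_n/r$. Without \eqref{eq:kurt} we have $r\ge\eta_n^{3/4}\Lambda^3$ and $(\E|w_i|_i^4)^{1/2}\le C\Lambda^2\eta_n^2/r^2$. The Cauchy--Schwarz inequality then gives
\[
\sum_i\E|w_i|_i^3\le C\sqrt{\ell\Lambda^3}\,\Lambda^2\eta_n^2/r^2\le C\Lambda^{-3/2}.
\]
In both cases,
\begin{equation}\label{eq:third}
\sum_i\E|w_i|_i^3=o(1).
\end{equation}
Finally, Assumption~\ref{as:main} and \eqref{eq:decomp} give
\begin{equation}\label{eq:rest}
\E_{i-1}|w_i'|_i^2\le C(\Lambda\eta_n/r)^2\|\Delta_{i-1}\|^2,\qquad \E_{i-1}|w_i''|_i\le C(\Lambda\eta_n/r)\|\Delta_{i-1}\|^2 .
\end{equation}

\paragraph{Step 3: one replacement.}
Condition on $\cF_{i-1}$, and omit the index $i$ from the increments and the norm. Let $U(z)=\phi_i(y_{i-1}+z)/\phi_i(y_{i-1})$. By \eqref{eq:deriv}, $e^{-|z|}\le U(z)\le e^{|z|}$. Define
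\[
\Psi(z)=U(z)\,\chi(U(z)/12).
\]
Then $0\le\Psi\le U$, and $\Psi(z)=U(z)$ for $|z|\le1$. Since $\Psi$ vanishes where $U\ge12$, \eqref{eq:deriv} shows that its first three derivatives are bounded everywhere by an absolute constant in the norm $|\cdot|$.

Let $\gamma$ be a centered Gaussian with the covariance of $w$. Taylor's theorem gives
\begin{align*}
|\E\Psi(w+w'+w'')-\E\Psi(w+w')|&\le C\,\E|w''|,\\
|\E\Psi(w+w')-\E\Psi(w)|&\le C\,\E\big[|w'|(|w|+|w'|)\big]\le C\big(\Lambda^{-4}\tau_i+\Lambda^4\E|w'|^2\big),\\
|\E\Psi(w)-\E\Psi(\gamma)|&\le C\big(\E|w|^3+\E|\gamma|^3\big).
\end{align*}
In the second line we subtracted $\langle\nabla\Psi(0),w'\rangle$, which has mean zero. Gaussian moments satisfy $\E|\gamma|^{2k}\le(2k-1)!!\,\tau_i^k$. Hence both $\E|\gamma|^3$ and $\E U(\gamma)-\E\Psi(\gamma)$ are at most
\[
\E\big[|\gamma|^3e^{|\gamma|}\big]\le C\tau_i^{3/2}\le C\,\E|w|^3 .
\]
Moreover, $\E U(\gamma)=\phi_{i-1}(y_{i-1})/\phi_i(y_{i-1})$, and this ratio is at least $1-\E|\gamma|\ge1/2$. Combining these bounds with \eqref{eq:rest} and $\Lambda^5\eta_n/r\le1$, we obtain
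\begin{equation}\label{eq:onestep}
\E_{i-1}\phi_i(y_i)\ge\big(1-a_i-\beta\|\Delta_{i-1}\|^2\big)\,\phi_{i-1}(y_{i-1}),
\end{equation}
where $\beta=C\Lambda\eta_n/r$ and $a_i=C(\E|w_i|_i^3+\Lambda^{-4}\tau_i)$. The $a_i$ are deterministic, and $\sum_ia_i=o(1)$ by \eqref{eq:tau} and \eqref{eq:third}.

\paragraph{Step 4: summation.}
Let $u_i=\E_m\phi_i(y_i)$. In \eqref{eq:onestep}, use $\beta\|\Delta\|^2\le(\ell\Lambda)^{-1}+\ell\Lambda\beta^2\|\Delta\|^4$ and $\phi_{i-1}\le1$. With Lemma~\ref{lem:moments} this gives
\[
u_i\ge\big(1-a_i-(\ell\Lambda)^{-1}\big)u_{i-1}-C\ell\Lambda\beta^2(\eta_n^2+\|\Delta_m\|^4).
\]
Since $\ell^2\Lambda\beta^2\le C\Lambda^7/r^2$, iteration yields $u_t\ge\frac12u_m-C\Lambda^7(\eta_n^2+\|\Delta_m\|^4)/r^2$. It remains to note that
\[
u_m\ge\P(\|G_m\|\le r)\ge\tfrac12p_n(r/4),\qquad u_t\le\P_m(\|\Delta_t\|\le4r)+n^{-2}.
\]
This completes the proof. \qed

\subsection{Occupation times}

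From now on write $\rho=\rho_n$. Recall that $n^{-1/2}\le\rho\le C\sqrt{\eta_n}$ and $p_n(\rho)\ge1/(n\rho^2)$.

\begin{lemma}\label{lem:occupation}
Let $m\in\{n/2,3n/4\}$ and $r\ge16\rho$. Let $B_m(r)$ be the event that fewer than $r^{-2}$ indices $i\in[m,m+n/4)$ satisfy $\|\Delta_i\|\le r$. On the event $\|\Delta_m\|\le1$,
\[
\P_m(B_m(r))\le\pi(r):=C\min\Big\{\frac{\rho^2}{\eta_n}\log\Big(2+\frac{\sqrt{\eta_n}}r\Big),\ \frac{\eta_n}{r^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Condition on $\cF_m$, and let $J=[m+n/8,m+n/4)$. By Lemma~\ref{lem:moments}, $\E\|\Delta_i\|^4\le C\eta_n^2$ for $i\in J$. Since $r^{-2}\le n/256$, on $B_m(r)$ more than half of the $i\in J$ have $\|\Delta_i\|>r$. Markov's inequality gives the second bound.

For the first bound, we begin by finding many good starting times. We have $\E_i\|\Delta_{i+1}\|^2\le(1-\eta_n/K)\|\Delta_i\|^2+C\eta_n^2$. For $i\in J$, the martingale differences $N_i=\|\Delta_{i+1}\|^2-\E_i\|\Delta_{i+1}\|^2$ satisfy
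\[
\E N_i^2\le C\,\E\big[\eta_n^2\|\Delta_i\|^2\|g_{i+1}\|^2+\eta_n^4\|g_{i+1}\|^4\big]\le C\eta_n^3 .
\]
Summing the drift inequality gives
\[
\frac{\eta_n}K\sum_{i\in J}\|\Delta_i\|^2\le Cn\eta_n^2+\|\Delta_{m+n/8}\|^2+\sum_{i\in J}N_i .
\]
By Chebyshev's inequality, $\sum_{i\in J}\|\Delta_i\|^2\le Cn\eta_n$ outside an event of probability at most $C/(n\eta_n)\le C\rho^2/\eta_n$. In that case, for a large constant $b$, all but $n/32$ of the $i\in J$ have $\|\Delta_i\|\le b\sqrt{\eta_n}$.

Let $\ell=\lceil K\eta_n^{-1}\log(2+4b\sqrt{\eta_n}/r)\rceil$, which is $O(\eta_n^{-1}\log n)=o(n)$. Call $i$ \emph{good} if $i\in J$, $\ i+\ell\in J$ and $\|\Delta_i\|\le b\sqrt{\eta_n}$. Outside the event above, there are at least $n/16$ good indices. For good $i$, Proposition~\ref{prop:ball} with radius $r/4$ gives
\[
q_i:=\P_i(\|\Delta_{i+\ell}\|\le r)\ge\bar p:=\frac1{8n\rho^2}.
\]
Define $X_i=(\bar p/q_i)\one\{\|\Delta_{i+\ell}\|\le r\}$ for good $i$, and $X_i=0$ otherwise. The number of visits to the ball is at least $\sum_iX_i$.

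The variable $X_i'=X_i-\bar p\,\one\{i\text{ good}\}$ is $\cF_{i+\ell}$-measurable, with $\E_iX_i'=0$ and $\E X_i'^2\le\bar p$. These variables are thus uncorrelated at lags of $\ell$ or more, and $\E(\sum_iX_i')^2\le2\ell n\bar p$. By Chebyshev's inequality, $\sum_iX_i'\ge-n\bar p/32$ outside an event of probability at most $C\ell\rho^2$. Outside both exceptional events, the number of visits is at least $n\bar p/32=(16\rho)^{-2}\ge r^{-2}$.
\end{proof}

\section{Proof of the Upper Bound}

\subsection{Weighted plug-in estimators}

The conditions on $H_i$ do not give a dimension-free bound on $\|\widehat A-A\|$. We use instead the deterministic seminorm
\[
\nu(E)=\delta^{-1}\|EA^{-1}S^{1/2}\|_F+\int_0^\infty e^{\delta s}\|Ee^{-sA}(\delta^{-1}I-A^{-1})S^{1/2}\|_F\,ds .
\]
For weights $\omega_i\ge0$, put
\[
e(\omega)=\nu\Big(\sum_i\omega_i(H_i-A)\Big)+\Big\|\sum_i\omega_i(g_ig_i^\top-S)\Big\| .
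\]

\begin{lemma}\label{lem:weights}
\begin{enumerate}
\item Suppose $\sum_i\omega_i=1$, $\ \widehat A=\sum_i\omega_iH_i$ and $\widehat S=\sum_i\omega_ig_ig_i^\top$. Then $\|\widetilde A^{-1}\widetilde S\widetilde A^{-1}-V\|\le C\min\{1,e(\omega)\}$. Without the cap on $\widehat S$, the error is at most $Ce(\omega)$.
\item If the $\omega_i$, $i>m$, are bounded and each is $\cF_{i-1}$-measurable, then
\[
\E_me(\omega)\le C\Big(\E_m\sum_i\omega_i^2(1+\|\Delta_{i-1}\|^4)\Big)^{1/2}+C\,\E_m\sum_i\omega_i\big(\|\Delta_{i-1}\|+\|\Delta_{i-1}\|^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|\widetilde A^{-1}\|\le\delta^{-1}$ and $\|\widetilde S-S\|\le2\|\widehat S-S\|$. So the error is at most $C\|\widehat S-S\|+C\|(\widetilde A^{-1}-A^{-1})S^{1/2}\|_F$, and with the cap it is also at most $C$. Let $E=\widehat A-A$, and let $\Pi$ be the spectral projection of $\widehat A$ onto $(-\infty,\delta)$. Then
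\[
\widetilde A^{-1}-A^{-1}=-(I-\Pi)\widetilde A^{-1}EA^{-1}+\Pi(\delta^{-1}I-A^{-1}),\qquad
\Pi=-\int_0^\infty\Pi e^{s\widehat A}Ee^{-sA}\,ds .
\]
The second identity is the integral solution of a Sylvester equation \cite[Chapter VII]{Bhatia}. It follows by integrating the derivative of $\Pi e^{s\widehat A}e^{-sA}$, using $\|\Pi e^{s\widehat A}\|\le e^{\delta s}$ and $A\succeq2\delta I$. Together the identities give $\|(\widetilde A^{-1}-A^{-1})S^{1/2}\|_F\le\nu(E)$, which proves part 1.

For part 2, note that $\E_m\nu(E)\le C\sup_B\E_m\|EB\|_F$, where $B$ ranges over deterministic matrices with $\|B\|_F\le1$. Split $H_i-A$ into $H_i^*-A$ and $H_i-H_i^*$. The first parts give a martingale, and $\E\|(H_i^*-A)B\|_F^2\le K$. The second parts satisfy $\E_{i-1}\|H_i-H_i^*\|\le K\|\Delta_{i-1}\|$.

Similarly, $g_ig_i^\top-\E_{i-1}g_ig_i^\top$ is a martingale difference whose squared Frobenius norm has conditional mean at most $C(1+\|\Delta_{i-1}\|^4)$. The remaining term satisfies $\|\E_{i-1}g_ig_i^\top-S\|\le C(\|\Delta_{i-1}\|+\|\Delta_{i-1}\|^2)$.
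\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $h_k=2^{-k}$, which is at least $n^{-1/2}$, and let $D=\|\tilde x-x^*\|$. The event $\mathcal G=\{D\le\frac12,\ \|\Delta_{n/2}\|\le\frac12\}$ lies in $\cF_{n/2}$ and has probability at least $1-C/n$. On $\mathcal G$, level $0$ is full, so the selected level $\hat k$ exists.

Let $e_k=e(\omega)$ for the predictable weights $\omega_i=h_k^2\one\{i\in I_k\}$. Let $e_k'$ and $e_k''$ be the same quantity restricted to $i\le3n/4$ and to $i>3n/4$, so that $e_k\le e_k'+e_k''$. By Lemma~\ref{lem:weights}, on $\mathcal G$,
\begin{equation}\label{eq:ek}
\E_{n/2}\,e_k'\le C(h_k+D),\qquad \E_{3n/4}\,e_k''\le C(h_k+D).
\end{equation}
The same lemma gives
\[
\E\|\widehat V_n-V\|\le\frac Cn+C\sum_kT_k,\qquad T_k=\E\big[\min\{1,e_k\}\,\one\{\hat k=k\}\,\one_{\mathcal G}\big].
\]
By \eqref{eq:ek} and Lemma~\ref{lem:moments}, $T_k\le Ch_k$. So the levels with $h_k<64\rho$ contribute at most $C\rho$.

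Now let $h_k\ge64\rho$. The part of $T_k$ on which $D>h_k/4$ is at most
\[
C\,\E\big[D\one\{D>h_k/4\}\big]\le C/(nh_k).
\]
Suppose instead that $D\le h_k/4$ and $\hat k=k$. Level $k+1$ exists and is not full, so both $B'=B_{n/2}(h_k/4)$ and $B''=B_{3n/4}(h_k/4)$ occur. We pair the error in each window with the failure of the other window:
\[
\min\{1,e_k\}\one_{B'\cap B''}\le e_k''\,\one_{B'}+\min\{1,e_k'\}\one_{B''}.
\]
Both $B'$ and $e_k'$ are $\cF_{3n/4}$-measurable. Conditioning on $\cF_{3n/4}$ and then on $\cF_{n/2}$, and using \eqref{eq:ek} and Lemma~\ref{lem:occupation}, we get
\[
T_k\le\frac C{nh_k}+\P(\|\Delta_{3n/4}\|>1)+Ch_k\,\pi(h_k/4).
\]
The first terms sum to at most $C/(n\rho)\le C\rho$. The second terms sum to at most $C\eta_n^2\log n\le C\rho$. For the third terms, split the dyadic sum at $h_*=\eta_n/\rho\ge c\sqrt{\eta_n}$:
\[
\sum_kh_k\pi(h_k/4)\le C\frac{\rho^2}{\eta_n}\sum_{h_k\le h_*}h_k\log\Big(2+\frac{\sqrt{\eta_n}}{h_k}\Big)+C\sum_{h_k>h_*}\frac{\eta_n}{h_k}\le C\frac{\rho^2h_*}{\eta_n}+C\frac{\eta_n}{h_*}\le C\rho .
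\]
This completes the proof. \qed

\section{Proofs of the Lower Bounds}

We use Le Cam's two-point bound. If two laws are within $1/4$ in total variation and their parameters are at distance at least $2s$, then every estimator has error at least $s$ with probability at least $3/8$ under one of them. In each construction we are free to choose the origin.

\subsection{Proof of Theorem~\ref{thm:local}}

Take $x_0=0$, and let $\psi(x)=\frac12x^\top Ax\,\chi(\|x\|^2/h^2)$. This function vanishes for $\|x\|\ge h$. It satisfies $\nabla\psi(0)=0$, $\ \nabla^2\psi(0)=A$, and $\|\nabla^j\psi\|\le C_0h^{2-j}$ for $j\le3$, where $C_0$ depends only on $K_0$. Let $\xi\sim\cN(0,S)$, and let $\omega$ be an independent Bernoulli variable with mean $h^2$. For $\theta\in\{0,1\}$, define
\[
f_\theta(x;\xi,\omega)=\tfrac12x^\top Ax-\xi^\top x+\theta\,\frac\omega h\,\psi(x).
\]

\emph{The assumptions.} The population loss is $\frac12x^\top Ax+\theta h\psi(x)$, and $h=o(1)$ by Lemma~\ref{lem:radius}. So it is smooth and strongly convex, with minimizer $0$ and Hessian $(1+\theta h)A$ there. The gradient at $0$ is $-\xi$, which gives the covariance $S$ and \eqref{eq:kurt}.

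The additional gradient noise $(\omega-h^2)\nabla\psi(x)/h$ is independent of $\xi$ and bounded by $C_0$. Its covariance has trace at most $\|\nabla\psi(x)\|^2\le C_0^2\|x\|^2$. The Hessian at $0$ has variance at most $A^2$, and
\[
\E\|\nabla^2f_1(x)-\nabla^2f_1(0)\|\le h^2\cdot h^{-1}\cdot C_0\|x\|/h=C_0\|x\| .
\]
Thus both problems lie in $\cP_d^\circ$. Their covariances differ by $(1-(1+h)^{-2})A^{-1}SA^{-1}$, and the scalar factor is at least $h$.

\emph{Total variation.} Run both problems with the same samples and the same randomization. All observations agree until the first query that has $\omega=1$ and is made in the closed ball of radius $h$. Under $\theta=0$, the iterate $x_t$ is the sum of $Y_m^tx_m$ and an independent copy of $G_m^t$. By Anderson's inequality and Lemma~\ref{lem:compare}, $\P(\|x_t\|\le h)\le2p_n(r_n)$ for $\sqrt n\le t\le n$. Each $\omega$ is independent of the point at which it is used. So the probability of any disagreement is at most
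\[
h^2\big(\sqrt n+1+2np_n(r_n)+M\big)\le Cn^{1/2-\alpha}+\tfrac18+\tfrac1{16}\le\tfrac14 .
\]
Le Cam's bound completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

For the lower bound, apply Theorem~\ref{thm:local} to the pair in Lemma~\ref{lem:radius}.

For the upper bound, Lemma~\ref{lem:radius} gives $r_n\le C\varepsilon_{n,d}$. When $d\ge2$, we also have $\varepsilon_{n,d}\ge n^{-(1+\alpha)/4}\ge\eta_n^{3/4}\log^3n$, because $\alpha>1/2$. So Theorem~\ref{thm:upper} gives risk at most $C\varepsilon_{n,d}$ on the classes in question. Alternatively, make all $M$ extra queries at $\tilde x$ and weight them equally. The proof of Lemma~\ref{lem:weights} applies with $\tilde x$ in place of $x_{i-1}$. Using it on $\{D\le1\}$ gives risk at most $C(M^{-1/2}+n^{-1/2})\le CM^{-1/2}$.

The plug-in estimator has weights $\omega_i=1/n$, so Lemmas~\ref{lem:weights} and~\ref{lem:moments} bound its risk by $Cn^{-\alpha/2}$. To see that this order is attained, take $d=1$ and
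\[
f(x,\xi)=F(x)-\xi x,\qquad \xi\sim\cN(0,1),\qquad F'(0)=0,\qquad F''(x)=1+\min\{|x|,1\}.
\]
Then $\E x_i^2\ge(1-4\eta_i)_+\E x_{i-1}^2+\eta_i^2$, so $\E x_i^2\ge\eta_n/4$ for $1\le i\le n$ by induction. For $i\ge n/2$ we also have $\E x_i^4\le C\eta_n^2$, and H\"older's inequality gives $\E|x_i|\ge c\sqrt{\eta_n}$. Since $\min\{|x|,1\}\ge|x|-x^2$, it follows that $\E(A_n-1)\ge c\sqrt{\eta_n}$. Also $A_n\in[1,2]$ and $\E|S_n-1|\le Cn^{-1/2}$. Hence
\[
\E|S_n/A_n^2-1|\ge\tfrac34\E(A_n-1)-Cn^{-1/2}\ge cn^{-\alpha/2}.
\]
For larger $d$, add noiseless quadratic coordinates. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

In this proof all constants are absolute.

\emph{Construction.} Take $\|x_0\|=1$. Let $b(u)=(u_1^2/2-u_1)\chi(\|u\|^2)$, and let $C_b\ge1$ bound its first three derivatives. Put $h=C_b\epsilon/L$ and $\psi(x)=\epsilon h^2b(x/h)$. For small $c$ we have $h\le1/4$ and
\[
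\|\nabla\psi\|\le C_b\epsilon h,\qquad \|\nabla^2\psi\|\le C_b\epsilon\le\tfrac14,\qquad \|\nabla^3\psi\|\le L .
\]
Let $\xi\sim\cN(0,\diag(1,v/d,\dots,v/d))$. Let $W$ be an independent symmetric matrix whose entries on and above the diagonal are independent, with density $\varphi(w)\propto\cos^2(2\pi dw)$ on $|w|\le1/(4d)$. Then $\|W\|\le1/4$. For $\theta\in\{0,1\}$, define
\[
f_\theta(x;\xi,W)=\tfrac12x^\top(I+W)x-\xi^\top x+\theta\psi(x).
\]
Part 1 is immediate.

For $\theta=0$ we have $x^*=0$ and $V_{11}=1$. For $\theta=1$, the minimizer is $x^*=\frac{\epsilon h}{1+\epsilon}e_1$, which lies where $\chi=1$, and $A=I+\epsilon e_1e_1^\top$. The gradient noise at this point is $\xi-Wx^*$. Its coordinates are independent and have bounded kurtosis, and $\|Wx^*\|\le\epsilon/4$. This gives part 2. It also gives $V_{11}\le(1+\epsilon^2/16)/(1+\epsilon)^2\le1-\epsilon$, and part 4 follows.

\emph{Number of visits.} Let $N$ be the number of $i<n$ with $\|x_i\|\le h$. Under $\theta=0$ and given all the matrices $W$, the iterate $x_i$ is Gaussian. The least eigenvalue $\lambda_i$ of its covariance satisfies
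\[
\lambda_i\ge(1-3\eta_i)_+\lambda_{i-1}+\eta_i^2v/d .
\]
Since $\eta_1^2\ge\eta_n$, induction gives $\lambda_i\ge v\eta_n/(3d)$ for $1\le i\le n$. By \eqref{eq:density}, the mean $\bar N$ of $N$ under $\theta=0$ is at most $n(3h/\sqrt{v\eta_n})^d$.

\emph{Information in one visit.} At a point $x$, the observation $(g,H)$ is equivalent to the independent pair
\[
H-I=W+\theta\nabla^2\psi(x),\qquad g-Hx=-\xi+\theta\{\nabla\psi(x)-\nabla^2\psi(x)x\}.
\]
Its law does not depend on $\theta$ when $\|x\|>h$. Suppose $\|x\|\le h$. Since $\|(\sqrt\varphi)'\|_{L^2}=2\pi d$, shifting one entry of $W$ by $s$ lowers the Hellinger affinity by at most $2\pi^2d^2s^2$. The squared shifts sum to at most $\|\nabla^2\psi(x)\|_F^2\le Cd\epsilon^2$. The Gaussian part lowers the affinity by at most $Cd\epsilon^2$. So the affinity of one visit is at least $1-\kappa$, where $\kappa=\min\{1,Cd^3\epsilon^2\}$.

\emph{Total variation.} Let $N_0=\lfloor8\bar N\rfloor$. By the definition of $\epsilon$,
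\[
N_0\kappa\le Cd^3(3C_b)^d\,nL^2v\eta_n\Big(\frac\epsilon{L\sqrt{v\eta_n}}\Big)^{d+2}\le Cd^3(3C_b)^dc^{d+2}\le\frac1{128}
\]
for all $d$, if $c$ is small enough. Stop the record just before the observation at visit $N_0+1$. By backward induction over the steps, the two stopped laws have affinity at least $(1-\kappa)^{N_0}$. Their total variation distance is therefore at most $\sqrt{2N_0\kappa}\le1/8$.

On $\{N\le N_0\}$ the stopped record is the whole record, and under $\theta=0$ this event has probability at least $7/8$. Hence the laws of the two full records share mass at least $1-\frac18-\frac18$. This proves part 3. \qed

\section{Proof of Theorem~\ref{thm:ci}}

\emph{Part 2.} Apply Theorem~\ref{thm:smooth} with $v=d$ and $L=1$. Both problems lie in $\mathcal Q_d$. For large $n$ we have $d\ge\log n$, so $n^{-1/(d+2)}\ge1/e$ and $\epsilon^2\ge c\min\{1,d\eta_n\}$. Under the first problem, a valid interval contains both values of $x_1^*$ with probability at least $1-2q-\frac14\ge\frac14$. Its length is then at least $\epsilon^2/2$.

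\emph{Part 1.} On $\mathcal Q_d$ we have $\E_{i-1}\|g_i\|^4\le C(d^2+\|\Delta_{i-1}\|^4)$. The first part of the proof of Lemma~\ref{lem:moments}, applied to $\Delta_i/\sqrt d$, gives $\E\|\Delta_i\|^4\le Cd^2\eta_i^2$. Hence $\sum_{i\le n}\E\|\Delta_{i-1}\|^2\le Cnd\eta_n$.

Following \cite{PJ}, let $B_i=\eta_i\sum_{t=i}^nY_i^t$. For an eigenvalue $\lambda\in[K^{-1},K]$ of $A$, the corresponding eigenvalue of $B_i$ is
\[
\int_0^{\eta_i(n-i+1)}\prod_{j=i+1}^{i+\lfloor s/\eta_i\rfloor}(1-\eta_j\lambda)\,ds .
\]
The steps in the product sum to at least $(s-\eta)(1+s/\eta)^{-\alpha}$, so the integrand is bounded in absolute value by $C\exp(-cs^{1-\alpha})$. It converges to $e^{-\lambda s}$ as $i\to\infty$, uniformly in $\lambda$. Therefore $\max_i\|B_i\|\le C$ and $n^{-1}\sum_i\|B_i-A^{-1}\|^2\to0$, uniformly over $\mathcal Q_d$.

The decomposition \eqref{eq:decomp} holds on $\mathcal Q_d$, and gives
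\[
\sqrt n(\bar x_n-x^*)=\frac{B_1(I-\eta_1A)\Delta_0}{\eta_1\sqrt n}-\frac1{\sqrt n}\sum_{i=1}^nB_i\{g_i^*+(H_i^*-A)\Delta_{i-1}+R_i\}.
\]
The initial term has norm $O(\sqrt{d/n})$. The martingale formed by the terms $(H_i^*-A)\Delta_{i-1}$ contributes $O(\sqrt{d\eta_n})$ in $L^2$. The remainders $R_i$ contribute $O(\sqrt n\,d\eta_n)$ in $L^1$. All three tend to zero.

Since $\|S\|\le K$, replacing $B_i$ by $A^{-1}$ in the remaining sum changes its $j$-th coordinate by $o(1)$ in $L^2$. What is left is a normalized sum of i.i.d.\ variables with variance $V_{jj}\in[K^{-3},K^3]$ and bounded fourth moment. By the Berry--Esseen theorem, it is uniformly asymptotically normal.

Finally, on $\mathcal Q_d$ we have $\|\E_{i-1}g_ig_i^\top-S\|\le C(\|\Delta_{i-1}\|+\|\Delta_{i-1}\|^2)$. Split $A_n$ and $S_n$ as in the proof of Lemma~\ref{lem:weights}, and bound the martingales in Frobenius norm. This gives
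\[
\E\|A_n-A\|+\E\|S_n-S\|\le C\big(d/\sqrt n+\sqrt{d\eta_n}\big)\to0 .
\]
Thus $\hat\sigma_j^2/V_{jj}\to1$ in probability, uniformly, and Slutsky's lemma completes the proof. \qed

\end{document}
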